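\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
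\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}

\title{A short convergence proof for the decentralized projected Riemannian
stochastic recursive momentum method on compact submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of $n$ nodes that minimizes an average of smooth
nonconvex functions over a compact submanifold, using streaming stochastic
gradients. Deng and Hu proved that their decentralized projected Riemannian
stochastic recursive momentum (DPRSRM) method reaches an $\epsilon$-stationary
point with $\Ocal(\epsilon^{-3/2})$ oracle calls per node and no large batch.
We give a simpler proof of this theorem under the same assumptions. For step
size $\alpha$, the nodes agree up to $\Ocal(\alpha^2)$ in $L^2$ after an
initial phase, and this can be seen before any descent argument is made. Each
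node then performs an inexact projected gradient step on the global objective,
so the centralized argument for recursive momentum applies. The proof needs
neither the dynamics of the network mean, nor an expansion of the projection,
nor network terms in the Lyapunov function. It also gives a condition on the
momentum parameter that does not depend on the network.
\end{abstract}

\section{Introduction}

Many learning tasks, principal component analysis among them, combine a
manifold constraint with data that are spread over a network. They take the
form
\begin{equation}\label{prob}
 \min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad
 \text{s.t.}\quad x_1=\cdots=x_n,\quad x_i\in\Mcal,\ i=1,\dots,n,
\end{equation}
where $\Mcal\subset\R^{d\times r}$ is a compact smooth embedded submanifold and
the smooth, possibly nonconvex function $f_i$ belongs to node $i$. In the
online setting, a node sees its function only through sampled gradients, and
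the cost of a method is the number of gradients that each node evaluates.

Deng and Hu \cite{DH} introduced DPRSRM for this setting. Their main theorem
says that $K$ iterations bring the expected squared gradient norm down to
$\Ocal(K^{-2/3})$. The purpose of this paper is to prove that theorem in a
simpler way. Throughout, \cite{DH} means the revised arXiv version, which
corrects the analysis in the first version.

\subsection{Related works}

In Euclidean space, the recursive momentum estimator is due to Cutkosky and
Orabona \cite{CO}. They analyze it with a potential made of two terms, the
objective and the estimation error, and we use such a potential too. Xu and Xu
\cite{XX} treat proximal steps. The estimator is combined with gradient
tracking in \cite{XKK,MMXC}. Two further ideas that we use come from work on
deterministic gradient tracking \cite{SDS,MSSC,CCS}: reading a local update as
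an inexact centralized step, and evaluating the global objective at the local
iterates. Our treatment of a projected step on a nonconvex set is the standard
one; see, e.g., \cite{ABS}.

For problem \eqref{prob}, Chen et al.\ \cite{CGHS} study stochastic gradient
and gradient tracking methods on the Stiefel manifold. Deng and Hu \cite{DH0}
handle general compact submanifolds by means of projections, and Hu and Deng
\cite{HD} show that one communication round per iteration is enough. More
recently, in the analysis of a landing method without tracking, Li and Hu
\cite{LH} note that a tangent direction shared by all nodes moves the iterates
away from the feasible set only at second order. Our consensus estimate rests
on a related cancellation.

The only proof of the DPRSRM rate that we know is the one in \cite{DH}. It
follows the projected mean of the iterates. To do so it expands the projection
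to second order, compares the Euclidean and projected means, and estimates
several tangential and normal remainders. Four coupled inequalities are then
combined in a Lyapunov function with four terms, whose drift is summed twice.
We keep the elementary parts of that proof: the bound on the tracker, the
consensus contraction (which goes back to \cite{HD}), and the bounds on the
error and the increments of the clipped estimator. We also keep the idea of
discarding an initial part of the run. Everything that we keep is proved again
here.

\subsection{Contribution}

\begin{itemize}
\item We separate the analysis of the network from that of the optimization.
Clipping makes every step $\Ocal(\alpha)$. Hence the estimators change by
$\Ocal(\alpha)$ per iteration, the search directions agree up to
$\Ocal(\alpha)$, and the iterates agree up to $\Ocal(\alpha^2)$. The whole
mixing step can therefore be counted as a gradient error of size
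$\Ocal(\alpha)$ (Lemma~\ref{lem:reduction}). The rest of the proof is a
centralized argument.

\item We recover the main results of \cite{DH} in full, with the two
improvements shown in the last rows of Table~\ref{tab}. The only results quoted
without proof are two classical inequalities of Federer \cite{Fed}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{DH} & This paper\\ \hline
Descent is measured at & the projected mean & the local iterates\\ \hline
Second-order expansion of $\Pcal_\Mcal$ & used & not used\\ \hline
Terms in the Lyapunov function & four & two\\ \hline
Threshold for $\tau/\alpha^2$ & depends on the network & $49\bar L^2$\\ \hline
Mean-square consensus error & $\Ocal(K^{-2/3})$ & $\Ocal(K^{-4/3})$\\ \hline
\end{tabular}
\caption{The two proofs of the $\Ocal(\epsilon^{-3/2})$ complexity. Here $\tau$
is the momentum parameter and $\bar L$ is the mean-square Lipschitz constant of
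the oracle.}
\label{tab}
\end{table}

\subsection{Notation}

Inner products and norms are Euclidean, and
$\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$. For $x\in\Mcal$, let $P_x$ be the orthogonal
projector onto the tangent space $T_x\Mcal$, so that
$\grad h(x)=P_x\nabla h(x)$. A bold letter such as
$\bx=[x_1^\top,\dots,x_n^\top]^\top$ stacks one block per node. Given a mixing
matrix $W$ and $J:=\frac1n\mathbf 1_n\mathbf 1_n^\top$, we set
$\bW:=W\otimes I_d$, $\bJ:=J\otimes I_d$ and $\bI:=I_{nd}$. Averages are
written $\hat x:=\frac1n\sum_ix_i$ and $\hat\bx:=\bJ\bx$. Projections act on
stacked variables block by block. Finally, $f:=\frac1n\sum_if_i$ and
$f_*:=\min_\Mcal f$. Inequalities between random variables hold almost surely.

\section{Preliminary}

This section fixes the notion of stationarity and lists the geometric facts
that we need.

\subsection{Stationary point}

Let $\Pcal_\Mcal$ be the nearest-point projection onto $\Mcal$. For
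$\bx\in\Mcal^n$, take $\bar x\in\Pcal_\Mcal(\hat x)$ and
$\bar\bx:=\mathbf 1_n\otimes\bar x$. The identity
$\|\bx-\mathbf 1_n\otimes z\|^2=\|\bx-\hat\bx\|^2+n\|\hat x-z\|^2$ holds for
any stacked variable, and it shows that
\begin{equation}\label{eq:means}
 \|\bx-\hat\bx\|=\min_{z\in\R^{d\times r}}\|\bx-\mathbf 1_n\otimes z\|,
 \qquad
 \|\bx-\bar\bx\|=\min_{z\in\Mcal}\|\bx-\mathbf 1_n\otimes z\|.
\end{equation}

\begin{definition}[\cite{DH}]\label{def:stat}
A random point $\bx\in\Mcal^n$ is $\epsilon$-stationary for \eqref{prob} if
$\frac1n\E\|\bx-\bar\bx\|^2\le\epsilon$ and
$\E\|\grad f(\bar x)\|^2\le\epsilon$ for some choice of
$\bar x\in\Pcal_\Mcal(\hat x)$.
\end{definition}

\subsection{Proximal smoothness}

The set $\Mcal$ is $R$-proximally smooth if each point at distance less than
$R$ from it has exactly one nearest point in it. In that case
\cite[Theorems 4.8(8) and 4.18]{Fed} give
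\begin{align}
 \|\Pcal_\Mcal(x)-\Pcal_\Mcal(y)\|&\le\frac{R}{R-\eta}\|x-y\|
 &&\text{if }\operatorname{dist}(x,\Mcal),\operatorname{dist}(y,\Mcal)\le\eta<R,
 \label{eq:lip}\\
 \|(I-P_x)(y-x)\|&\le\frac1{2R}\|y-x\|^2&&\text{if }x,y\in\Mcal.
 \label{eq:chord}
\end{align}
The map $x\mapsto P_x$ is $C^1$ on the compact manifold $\Mcal$, so it has a
compactly supported $C^1$ extension to $\R^{d\times r}$. Thus there is a
constant $H$ with
\begin{equation}\label{eq:tan}
 \|P_x-P_y\|_{\rm op}\le H\|x-y\|,\qquad x,y\in\Mcal.
\end{equation}

\section{Problem setup and the DPRSRM method}

We now recall the assumptions and the algorithm of \cite{DH}, and then state
the results.

\subsection{Problem setup}

\begin{assumption}\label{as:f}
The manifold $\Mcal$ is $R$-proximally smooth, and every $\nabla f_i$ is
$L_f$-Lipschitz on the convex hull of $\Mcal$.
\end{assumption}

\begin{assumption}\label{as:w}
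The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, and its
second-largest singular value $\sigma_2=\|W-J\|_{\rm op}$ is less than $1$.
\end{assumption}

At iteration $k$, node $i$ draws a sample $\xi_{i,k}$. One oracle call returns
a stochastic gradient $\grad f_i(x,\xi_{i,k})$. Let $\Fcal_k$ be generated by
all samples drawn before iteration $k$.

\begin{assumption}\label{as:o}
The samples are independent. There are $\nu_i\ge0$ and $\bar L>0$ such that,
for all $\Fcal_k$-measurable $x,y\in\Mcal$,
\begin{align*}
 \E[\grad f_i(x,\xi_{i,k})\mid\Fcal_k]&=\grad f_i(x),\\
 \E[\|\grad f_i(x,\xi_{i,k})-\grad f_i(x)\|^2\mid\Fcal_k]&\le\nu_i^2,\\
 \E[\|\grad f_i(x,\xi_{i,k})-\grad f_i(y,\xi_{i,k})\|^2\mid\Fcal_k]
 &\le\bar L^2\|x-y\|^2.
\end{align*}
The clipping radius $B>0$ satisfies $B\ge\max_{i,\,x\in\Mcal}\|\grad f_i(x)\|$
and $B\ge\|\grad f_i(x_{i,0},\xi_{i,0})\|$ for all $i$.
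\end{assumption}

We put $\nu^2:=\frac1n\sum_i\nu_i^2$. The following familiar bounds (cf.\
\cite{DH0}) are proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:f} and~\ref{as:o}, every $\grad f_i$ is
$\bar L$-Lipschitz on $\Mcal$. Moreover, with
$L:=L_f+\max_\Mcal\|\nabla f\|/R$,
\begin{equation}\label{eq:upper}
 f(y)\le f(x)+\langle\grad f(x),y-x\rangle+\frac L2\|y-x\|^2,
 \qquad x,y\in\Mcal.
\end{equation}
\end{lemma}

\subsection{The algorithm}

Let $\bg(\bx)$ and $\bg(\bx,\xi_k)$ have the blocks $\grad f_i(x_i)$ and
$\grad f_i(x_i,\xi_{i,k})$. Let $\operatorname{clip}$ project each block onto
the closed ball of radius $B$ about the origin; this map is nonexpansive.
DPRSRM has a step size $\alpha>0$ and a momentum parameter $\tau\in(0,1]$. All
nodes start at one point of $\Mcal$, with $\bs_0=\bd_0=\bg(\bx_0,\xi_0)$. For
$k\ge0$,
\begin{equation}\label{alg}
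\left\{
\begin{aligned}
 \bv_k&=P_{\bx_k}\bs_k,\qquad \by_k=\bW\bx_k-\alpha\bv_k,\qquad
 \bx_{k+1}=\Pcal_{\Mcal}(\by_k),\\
 \bq_{k+1}&=\bg(\bx_{k+1},\xi_{k+1})
   +(1-\tau)\bigl(\bd_k-\bg(\bx_k,\xi_{k+1})\bigr),\\
 \bd_{k+1}&=\operatorname{clip}(\bq_{k+1}),\\
 \bs_{k+1}&=\bW\bs_k+\bd_{k+1}-\bd_k.
\end{aligned}
\right.
\end{equation}
Note that $\bx_k$, $\bx_{k+1}$ and $\bd_k$ are $\Fcal_{k+1}$-measurable, and
that $\|d_{i,k}\|\le B$ for all $i$ and $k$.

\subsection{Main results}

Fix $0<\delta<R(1-\sigma_2)/2$ and define
\[
 S:=\frac{3\sqrt nB}{1-\sigma_2},\qquad
 \kappa_M:=\frac R{R-2\delta},\qquad \rho:=\kappa_M\sigma_2<1.
\]
The three statements below contain Theorem~3.6, Theorem~3.7 and Corollary~3.8
of \cite{DH}, respectively. The second is the main theorem.

\begin{theorem}[Consensus error]\label{thm:cons}
Let Assumptions~\ref{as:f}--\ref{as:o} hold, and let
\begin{equation}\label{eq:alpha}
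 \alpha\le\frac{(R(1-\sigma_2)-2\delta)\,\delta}{RS}.
\end{equation}
Then, for all $k\ge0$, the points $y_{i,k}$ and $\hat x_k$ lie within $2\delta$
of $\Mcal$, their projections are unique, and
\[
 \|\bx_k-\bar\bx_k\|\le\frac{\kappa_MS}{1-\rho}\,\alpha\le\delta.
\]
\end{theorem}

\begin{theorem}[Optimality error]\label{thm:opt}
Let Assumptions~\ref{as:f}--\ref{as:o} hold. Fix any $\kappa\ge49\bar L^2$ and
any $\theta>0$, and set
\[
 \alpha=\theta(K+1)^{-1/3},\qquad\tau=\kappa\alpha^2,\qquad
 m=\lfloor K/4\rfloor.
\]
Take $K_0\ge4$ so large that \eqref{eq:alpha}, $\tau\le1$ and $\alpha L\le1/4$
hold for $K\ge K_0$. There is a constant $C_{\rm opt}$, independent of $K$,
such that for all $K\ge K_0$,
\[
 \min_{0\le k\le K}\E\|\grad f(\bar x_k)\|^2
 \le\frac1{K-3m+1}\sum_{k=3m}^K\E\|\grad f(\bar x_k)\|^2
 \le C_{\rm opt}(K+1)^{-2/3}.
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:opt}, some index $k_*\le K$ satisfies
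\[
 \E\|\grad f(\bar x_{k_*})\|^2=\Ocal(K^{-2/3}),\qquad
 \frac1n\E\|\bx_{k_*}-\bar\bx_{k_*}\|^2=\Ocal(K^{-4/3}).
\]
In particular, DPRSRM reaches an $\epsilon$-stationary point with
$\Ocal(\epsilon^{-3/2})$ oracle calls per node.
\end{corollary}

\section{Convergence analysis}\label{sec:analysis}

We treat the consensus error first and the optimality error second. The routine
Lemmas~\ref{lem:track} and~\ref{lem:onestep} are proved in the appendix. Write
\[
 u_k:=\|\bx_k-\bar\bx_k\|,\qquad t_k:=\|\bs_k-\hat\bs_k\|,\qquad
 \be_k:=\bd_k-\bg(\bx_k),\qquad \Delta_k:=\bx_{k+1}-\bx_k.
\]

\subsection{Consensus error}

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{as:w} and~\ref{as:o}, for all $k\ge0$ we have
$\hat s_k=\hat d_k$, $\|\bv_k\|\le\|\bs_k\|\le S$, and
\begin{equation}\label{eq:t}
 t_{k+1}\le\sigma_2t_k+\|\bd_{k+1}-\bd_k\|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
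Let $\omega:=\kappa_MS\alpha/(1-\rho)=RS\alpha/(R(1-\sigma_2)-2\delta)$. Then
$\alpha S\le\omega\le\delta$ by \eqref{eq:alpha}. We have $u_0=0$. Suppose that
$u_k\le\omega$. Every $x_{i,k}$ is then within $\delta$ of $\bar x_k$, and
$\alpha\|\bv_k\|\le\delta$. Since balls are convex, $\hat x_k$, all $y_{i,k}$
and $\hat y_k$ are within $2\delta<R$ of $\bar x_k$, so their projections are
unique. Moreover,
\[
 \by_k-\hat\by_k=(\bW-\bJ)(\bx_k-\bar\bx_k)-\alpha(\bv_k-\hat\bv_k).
\]
Using \eqref{eq:means} with $z=\Pcal_\Mcal(\hat y_k)$, and then \eqref{eq:lip},
we get
\begin{equation}\label{eq:u}
 u_{k+1}\le\|\Pcal_\Mcal(\by_k)-\Pcal_\Mcal(\hat\by_k)\|
 \le\rho u_k+\kappa_M\alpha\|\bv_k-\hat\bv_k\|.
\end{equation}
The right side is at most $\rho\omega+\kappa_M\alpha S=\omega$, which completes
the induction.
\end{proof}

In \cite{DH} the comparison point is $\bar x_k$, and the forcing term is the
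size of the directions $v_{i,k}$. With the comparison point
$\Pcal_\Mcal(\hat y_k)$, only their disagreement appears in \eqref{eq:u}. This
lets us use the inequality a second time.

\subsection{Optimality error}\label{sec:opt}

From now on the hypotheses of Theorem~\ref{thm:opt} are in force. Constants in
$\Ocal(\cdot)$ are deterministic. They may depend on the data in
Assumptions~\ref{as:f}--\ref{as:o} and on $\delta,\kappa,\theta$, but never on
$k$ or $K$.

We divide the run into four quarters. The next lemma removes the initial
tracking error during the first, the consensus transient during the second, and
the initial estimation error during the third. We then average over the fourth.

\begin{lemma}\label{lem:forget}
Let $b\ge0$ and $\gamma\in(0,1]$, with $1/\gamma=\Ocal(\alpha^{-2})$. Suppose
that a nonnegative sequence satisfies $a_j=\Ocal(1)$ and
$a_{k+1}\le(1-\gamma)a_k+b$ for $k\ge j$. Then
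$a_k\le b/\gamma+\Ocal(\alpha^2)$ for all $k\ge j+m$.
\end{lemma}

\begin{proof}
Iterating gives $a_k\le b/\gamma+e^{-\gamma m}a_j$. Since
$1/m=\Ocal(\alpha^3)$, we have
$e^{-\gamma m}\le(\gamma m)^{-2}=\Ocal(\alpha^2)$.
\end{proof}

We measure progress by the \emph{global} objective at the \emph{local}
iterates:
\[
 F(\bx):=\sum_{i=1}^n\bigl(f(x_i)-f_*\bigr).
\]
This function is nonnegative and bounded on $\Mcal^n$, and the blocks of
$\grad F(\bx)$ are $\grad f(x_i)$. The following lemma is the key step.

\begin{lemma}[Reduction to a centralized step]\label{lem:reduction}
For $k\ge2m$ we have $\|u_k\|_{L^2}=\Ocal(\alpha^2)$ and
\begin{equation}\label{eq:reduction}
 \by_k=\bx_k-\alpha\bigl(\grad F(\bx_k)+\br_k\bigr),
 \qquad\text{where}\quad
 \E\|\br_k\|^2\le2\,\E\|\be_k\|^2+\Ocal(\alpha^2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the trackers agree up to $\Ocal(\alpha)$.}
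Theorem~\ref{thm:cons} gives $u_k=\Ocal(\alpha)$. We also have
$\|(\bI-\bW)\bx_k\|=\|(\bI-\bW)(\bx_k-\bar\bx_k)\|\le2u_k$. As $\bx_{k+1}$ is
at least as close to $\by_k$ as $\bx_k$ is,
\begin{equation}\label{eq:step}
 \|\Delta_k\|\le2\|\by_k-\bx_k\|\le4u_k+2\alpha S=\Ocal(\alpha),\qquad k\ge0.
\end{equation}
By \eqref{alg},
\[
 \bq_{k+1}-\bd_k=\bigl[\bg(\bx_{k+1},\xi_{k+1})-\bg(\bx_k,\xi_{k+1})\bigr]
 +\tau\bigl[\bg(\bx_k,\xi_{k+1})-\bd_k\bigr].
\]
Clipping is nonexpansive and fixes $\bd_k$, so Assumption~\ref{as:o} yields
\[
 \|\bd_{k+1}-\bd_k\|_{L^2}
 \le\bar L\|\Delta_k\|_{L^2}+\tau\sqrt n(\nu+2B)=\Ocal(\alpha).
\]
Take $L^2$ norms in \eqref{eq:t} and apply Lemma~\ref{lem:forget} with $j=0$
and $\gamma=1-\sigma_2$. This gives $\|t_k\|_{L^2}=\Ocal(\alpha)$ for $k\ge m$.

\emph{Step 2: the iterates agree up to $\Ocal(\alpha^2)$.}
We have
\[
 v_{i,k}-P_{\bar x_k}\hat d_k
 =P_{x_{i,k}}(s_{i,k}-\hat s_k)+(P_{x_{i,k}}-P_{\bar x_k})\hat d_k,
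\]
so $\|\bv_k-\hat\bv_k\|\le t_k+HBu_k$ by \eqref{eq:means} and \eqref{eq:tan}.
For $k\ge m$ this is $\Ocal(\alpha)$ in $L^2$, and \eqref{eq:u} gives
$\|u_{k+1}\|_{L^2}\le\rho\|u_k\|_{L^2}+\Ocal(\alpha^2)$.
Lemma~\ref{lem:forget} with $j=m$ and $\gamma=1-\rho$ shows that
$\|u_k\|_{L^2}=\Ocal(\alpha^2)$ for $k\ge2m$.

\emph{Step 3: the gradient error.}
Since $\grad F(\bx_k)$ is tangent at $\bx_k$, the identity in
\eqref{eq:reduction} holds with
\[
 \br_k:=P_{\bx_k}\bigl(\bs_k-\grad F(\bx_k)\bigr)+\alpha^{-1}(\bI-\bW)\bx_k.
\]
From $\hat s_k=\hat d_k$ we obtain
\[
 s_{i,k}-\grad f(x_{i,k})=(s_{i,k}-\hat s_k)+\hat e_k
 +\frac1n\sum_{l=1}^n\bigl(\grad f_l(x_{l,k})-\grad f_l(x_{i,k})\bigr),
\]
and the last term has norm at most $2\bar Lu_k$. Therefore
\[
 \|\br_k\|\le\|\be_k\|+t_k+2\sqrt n\bar Lu_k+2u_k/\alpha.
\]
For $k\ge2m$, Steps 1 and 2 show that the last three terms are $\Ocal(\alpha)$
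in $L^2$.
\end{proof}

The matrix $W$ does not appear again. Put
\[
 \mathsf E_k:=\E\|\be_k\|^2,\qquad \mathsf D_k:=\E\|\Delta_k\|^2,\qquad
 \mathsf F_k:=\E F(\bx_k).
\]
The first inequality below is the usual recursion for the momentum estimator.
The other two are the usual decrease and stationarity bounds for the inexact
projected gradient step \eqref{eq:reduction}.

\begin{lemma}[One-step inequalities]\label{lem:onestep}
For $k\ge2m$,
\begin{align}
 \mathsf E_{k+1}&\le(1-\kappa\alpha^2)\mathsf E_k+2\bar L^2\mathsf D_k
   +\Ocal(\alpha^4),\label{eq:E}\\
 \mathsf D_k&\le4\alpha(\mathsf F_k-\mathsf F_{k+1})+16\alpha^2\mathsf E_k
   +\Ocal(\alpha^4),\label{eq:D}\\
 n\alpha^2\,\E\|\grad f(\bar x_k)\|^2&\le6(\mathsf D_k+\alpha^2\mathsf E_k)
   +\Ocal(\alpha^4).\label{eq:G}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $V_k:=\mathsf E_k+12\bar L^2\alpha\mathsf F_k$. It is nonnegative, and it
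is $\Ocal(1)$ because $\mathsf E_k\le4nB^2$ and $F$ is bounded. Add
$3\bar L^2$ times \eqref{eq:D} to \eqref{eq:E}. Since $\kappa\ge49\bar L^2$,
\begin{equation}\label{eq:V}
 V_{k+1}\le V_k-\bar L^2(\mathsf D_k+\alpha^2\mathsf E_k)+\Ocal(\alpha^4),
 \qquad k\ge2m.
\end{equation}
As $\mathsf E_k\ge V_k-\Ocal(\alpha)$, this implies
$V_{k+1}\le(1-\bar L^2\alpha^2)V_k+\Ocal(\alpha^3)$. Lemma~\ref{lem:forget}
with $j=2m$ and $\gamma=\bar L^2\alpha^2\le\tau\le1$ gives
$V_{3m}=\Ocal(\alpha)$. Now sum \eqref{eq:V} over $3m\le k\le K$:
\[
 \bar L^2\sum_{k=3m}^K(\mathsf D_k+\alpha^2\mathsf E_k)
 \le V_{3m}+\Ocal(K\alpha^4)=\Ocal(\alpha).
\]
The sum has at least $(K+1)/4=\theta^3\alpha^{-3}/4$ terms, so their average is
$\Ocal(\alpha^4)$. By \eqref{eq:G}, the average of
$\E\|\grad f(\bar x_k)\|^2$ over the same range is
$\Ocal(\alpha^2)=\Ocal((K+1)^{-2/3})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
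Let $k_*$ minimize $\E\|\grad f(\bar x_k)\|^2$ over $3m\le k\le K$. The two
bounds follow from Theorem~\ref{thm:opt} and Lemma~\ref{lem:reduction}. Both
are at most $\epsilon$ for some $K=\Ocal(\epsilon^{-3/2})$, and $K$ iterations
cost each node at most $2K+1$ oracle calls.
\end{proof}

\section{Conclusions and limitations}

After an initial phase, every node of DPRSRM takes a projected gradient step on
the global objective, and the network adds only $\Ocal(\alpha)$ to its gradient
error. The $\Ocal(\epsilon^{-3/2})$ complexity then follows as in the
centralized case. Like the proof in \cite{DH}, ours relies on compactness and
on clipping. Although the threshold for $\kappa$ does not depend on the
network, $K_0$ and $C_{\rm opt}$ do depend on $n$, $\sigma_2$ and $B$. We have
not optimized this dependence, and we claim no linear speedup in $n$.

\begin{thebibliography}{99}

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of
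descent methods for semi-algebraic and tame problems: proximal algorithms,
forward--backward splitting, and regularized Gauss--Seidel methods}, Math.
Program., 137 (2013), pp.~91--129.

\bibitem{CGHS} S.~Chen, A.~Garcia, M.~Hong, and S.~Shahrampour,
\emph{Decentralized Riemannian gradient descent on the Stiefel manifold}, in
Proc. ICML, 2021, pp.~1594--1605.

\bibitem{CCS} X.~Chen, T.~Cao, and G.~Scutari, \emph{Enhancing convergence of
decentralized gradient tracking under the KL property}, arXiv:2412.09556, 2024.

\bibitem{CO} A.~Cutkosky and F.~Orabona, \emph{Momentum-based variance
reduction in non-convex SGD}, in Proc. NeurIPS, 2019; arXiv:1905.10018.

\bibitem{DH0} K.~Deng and J.~Hu, \emph{Decentralized projected Riemannian
gradient method for smooth optimization on compact submanifolds embedded in the
Euclidean space}, Numer. Math., 157 (2025), pp.~2173--2210.

\bibitem{DH} K.~Deng and J.~Hu, \emph{Decentralized projected Riemannian
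stochastic recursive momentum method for smooth optimization on compact
submanifolds}, arXiv:2412.02382, revised version.

\bibitem{Fed} H.~Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc.,
93 (1959), pp.~418--491.

\bibitem{HD} J.~Hu and K.~Deng, \emph{Improving the communication in
decentralized manifold optimization through single-step consensus and
compression}, arXiv:2407.08904, 2024.

\bibitem{LH} S.~Li and J.~Hu, \emph{PLADOS: A parameter-free landing algorithm
for decentralized optimization on the Stiefel manifold}, arXiv:2610.07750,
2026.

\bibitem{MMXC} G.~Mancino-Ball, S.~Miao, Y.~Xu, and J.~Chen, \emph{Proximal
stochastic recursive momentum methods for nonconvex composite decentralized
optimization}, arXiv:2211.11954, 2022.

\bibitem{MSSC} M.~Maros, G.~Scutari, Y.~Sun, and G.~Cheng, \emph{Decentralized
sparse linear regression via gradient-tracking: Linear convergence and
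statistical guarantees}, arXiv:2201.08507, 2022.

\bibitem{SDS} Y.~Sun, A.~Daneshmand, and G.~Scutari, \emph{Distributed
optimization based on gradient-tracking revisited: Enhancing convergence rate
via surrogation}, arXiv:1905.02637, 2019.

\bibitem{XKK} R.~Xin, U.~A. Khan, and S.~Kar, \emph{A hybrid variance-reduced
method for decentralized stochastic non-convex optimization},
arXiv:2102.06752, 2021.

\bibitem{XX} Y.~Xu and Y.~Xu, \emph{Momentum-based variance-reduced proximal
stochastic gradient method for composite nonconvex stochastic optimization},
arXiv:2006.00425, 2020.

\end{thebibliography}

\appendix
\section{Proofs of the remaining lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

The Lipschitz bound follows from the first and third conditions of
Assumption~\ref{as:o} by Jensen's inequality. Assumption~\ref{as:f} gives
$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_f}2\|y-x\|^2$. To obtain
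\eqref{eq:upper}, note that by \eqref{eq:chord},
\[
 \langle\nabla f(x)-\grad f(x),y-x\rangle
 =\langle\nabla f(x),(I-P_x)(y-x)\rangle
 \le\frac{\|\nabla f(x)\|}{2R}\|y-x\|^2.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Multiplying the last line of \eqref{alg} by $\bJ$ shows that
$\hat s_k-\hat d_k$ is constant in $k$, hence zero. Multiplying it by
$\bI-\bJ$ gives
\[
 \bs_{k+1}-\hat\bs_{k+1}
 =(\bW-\bJ)(\bs_k-\hat\bs_k)+(\bI-\bJ)(\bd_{k+1}-\bd_k),
\]
and \eqref{eq:t} follows. Since $t_0\le\sqrt nB$ and
$\|\bd_{k+1}-\bd_k\|\le2\sqrt nB$, induction yields
$t_k\le2\sqrt nB/(1-\sigma_2)$. Thus
$\|\bv_k\|\le\|\bs_k\|\le t_k+\|\hat\bd_k\|\le S$. \qed

\subsection{Proof of Lemma~\ref{lem:onestep}}

\emph{Estimation error.} Let
\[
 \bz:=\tau\bigl[\bg(\bx_{k+1},\xi_{k+1})-\bg(\bx_{k+1})\bigr]
 +(1-\tau)\bigl[\bg(\bx_{k+1},\xi_{k+1})-\bg(\bx_k,\xi_{k+1})\bigr].
\]
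Then $\E[\bz\mid\Fcal_{k+1}]=(1-\tau)(\bg(\bx_{k+1})-\bg(\bx_k))$, and so
\[
 \bq_{k+1}-\bg(\bx_{k+1})
 =(1-\tau)\be_k+\bigl(\bz-\E[\bz\mid\Fcal_{k+1}]\bigr).
\]
The two terms on the right are orthogonal in $L^2$. Clipping is nonexpansive
and fixes $\bg(\bx_{k+1})$. Hence
\[
 \mathsf E_{k+1}\le(1-\tau)^2\mathsf E_k+\E\|\bz\|^2
 \le(1-\tau)\mathsf E_k+2n\nu^2\tau^2+2\bar L^2\mathsf D_k,
\]
which is \eqref{eq:E} because $\tau=\kappa\alpha^2$.

\emph{Decrease.} Let $\bh:=\grad F(\bx_k)+\br_k$. By \eqref{eq:reduction},
$\bx_{k+1}$ is the point of $\Mcal^n$ nearest to $\bx_k-\alpha\bh$, so
$\|\Delta_k+\alpha\bh\|^2\le\|\alpha\bh\|^2$. Expand the square, and then apply
\eqref{eq:upper} at each node and Young's inequality:
\[
 \|\Delta_k\|^2\le-2\alpha\langle\bh,\Delta_k\rangle
 \le2\alpha\bigl(F(\bx_k)-F(\bx_{k+1})\bigr)
 +\Bigl(\alpha L+\frac14\Bigr)\|\Delta_k\|^2+4\alpha^2\|\br_k\|^2.
\]
Since $\alpha L\le1/4$, we get
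$\mathsf D_k\le4\alpha(\mathsf F_k-\mathsf F_{k+1})+8\alpha^2\E\|\br_k\|^2$.
With \eqref{eq:reduction}, this gives \eqref{eq:D}.

\emph{Stationarity.} By first-order optimality of the nearest point,
$\Delta_k+\alpha\bh=\bx_{k+1}-\by_k$ is normal to $\Mcal^n$ at $\bx_{k+1}$. It
is therefore orthogonal to $\grad F(\bx_{k+1})$, and
\[
 \alpha\|\grad F(\bx_{k+1})\|
 \le\|\alpha\grad F(\bx_{k+1})-\Delta_k-\alpha\bh\|
 \le(1+\alpha\bar L)\|\Delta_k\|+\alpha\|\br_k\|.
\]
By \eqref{eq:step} and Theorem~\ref{thm:cons}, both $\|\Delta_k\|$ and
$\|\bx_{k+1}-\bar\bx_k\|\le\|\Delta_k\|+u_k$ are $\Ocal(\alpha)$. Since
$\grad F$ is $\bar L$-Lipschitz,
\[
 \alpha\sqrt n\,\|\grad f(\bar x_k)\|=\alpha\|\grad F(\bar\bx_k)\|
 \le\|\Delta_k\|+\alpha\|\br_k\|+\Ocal(\alpha^2).
\]
Squaring, taking expectations and using \eqref{eq:reduction} gives
\eqref{eq:G}. \qed

\end{document}
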